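\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ceq}{C^{\mathrm{eq}}}
\newcommand{\Cpf}{C^{\mathrm{pf}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{The price of scenario uncertainty: prophet inequalities for mean-field games of entry and exit}
\author{Claude}
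\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much more the energy transition can cost when producers learn the scenario gradually than when they know it from the start. The setting is a discrete time mean-field game of stopping with finitely many scenarios for the carbon price and the demand. Conventional producers with a common emission intensity choose when to exit, and renewable producers with a known, nonincreasing entry cost choose when to enter. We bound the ratio of the expected system cost in equilibrium to its value under perfect foresight. For the exit game the best bound is $4/3$, whatever the individual cost dynamics, provided that demand shocks raise the baseline price by no more than the accompanying rise in the carbon cost. For the entry game it is $e/(e-1)$, for arbitrary demand, provided that capacity factors follow a stochastically monotone Markov chain. Under both conditions the ratio in the full game is below $2.59$. It is below $1.82$ with fixed site qualities and deterministic demand, and in both cases it can exceed $1.66$. These constants do not depend on the horizon, the scenarios or the flow of information. Without monotonicity, the worst ratio grows logarithmically with the number of scenarios. We also show that, for a suitable prior, some equilibrium meets the bounds in every scenario simultaneously, up to an arbitrarily small error.
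\end{abstract}

\textbf{Key words}: Energy transition, scenario uncertainty, mean-field games, optimal stopping, common noise, prophet inequality, value of information\\

\textbf{MSC Classification}: 91A16, 91A55, 60G40\\

\textbf{JEL Classification}: C73, D81, Q42

\section{Introduction}

The cost of decarbonizing a power system is usually estimated one scenario at a time, with models whose investors know the future carbon price. Actual producers close and build plants before they know which scenario they are in, and they cannot undo these decisions. Dumitrescu, Leutscher and Tankov \cite{DLT} describe this situation by a mean-field game (MFG) of optimal stopping with common noise. They prove that an equilibrium exists, and find numerically that it departs visibly from the perfect foresight trajectories. This raises the question of how large the discrepancy can be. If it could grow freely with the horizon, the number of policy announcements or the diversity of the producers, then perfect foresight estimates would by themselves say little about the cost of the transition in a market.

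Our aim is to answer this question for the total system cost. We call \emph{price of scenario uncertainty} the ratio of the expected cost in equilibrium to the expected cost when the scenario is disclosed at the initial date. There is no evident reason for it to be bounded. Even for a single decision maker facing dependent rewards, the advantage of a prophet can grow with the horizon \cite{HK}. Here the common noise has an arbitrary law, each producer has a randomly evolving state, and all decisions interact through the price.

We show that the ratio is nevertheless bounded by small universal constants under two conditions. The first (Assumption \ref{ass:demand}) says that a demand shock raises the price of baseline supply by no more than the accompanying rise in the carbon cost. It holds for deterministic demand and for the calibration of \cite{DLT}. The second (Assumption \ref{ass:mono}) says that capacity factors follow a stochastically monotone Markov chain, as does any one-dimensional diffusion observed at discrete dates. The results are as follows.

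\begin{center}
\begin{tabular}{llll}
\hline
Game & Capacity factors & Demand & Worst ratio\\
\hline
Exit only & & Assumption \ref{ass:demand} & exactly $4/3$\\
Entry only & monotone & arbitrary & exactly $e/(e-1)$\\
Entry and exit & fixed site quality & deterministic & between $1.66$ and $1.82$\\
Entry and exit & monotone & Assumption \ref{ass:demand} & between $1.66$ and $2.59$\\
Entry and exit & arbitrary & Assumption \ref{ass:demand} & of order $\log(\text{number of scenarios})$\\
Exit only & & arbitrary & infinite, with two scenarios\\
\hline
\end{tabular}
\end{center}

Here ``entry only'' means that conventional plants have no fixed cost, so that they never need to exit. The last two lines show that neither condition can be dropped. Since published scenarios usually come without probabilities, we also prove a version which does not take a prior as given. One can attach probabilities to the scenarios so that some resulting equilibrium meets the bound in every scenario, up to an arbitrarily small error.

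Throughout, time is discrete and the set of scenarios is finite. Conventional plants share one emission intensity. Fixed costs and entry costs do not depend on the scenario, and the discounted entry cost does not increase with time. These features are taken from \cite{DLT}. We do not determine the exact constant when entry and exit are combined. All our bounds concern the worst case, and a particular market may be much closer to perfect foresight.

The proofs do not compute the equilibrium. An equilibrium minimizes the expected cost among non-anticipative plans, so it suffices to imitate the perfect foresight plan without anticipation. For exit, we multiply the average survival probability of every plant by a constant. For entry, the difficulty is that projects selected early become outdated as their capacity factors move. We show that a single number, the backlog of a queue, controls the entire distribution of installed plants, and we let entry equal a conditional quantile of this backlog. This gives a statement about the pace of deployment (Proposition \ref{prop:track}): with monotone capacity factors, one can keep up with any perfect foresight pathway with conditional probability $\theta$ at every date, while building at most $1/(1-\theta)$ times its expected capacity.

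\paragraph{Literature review} The entry and exit game for electricity markets was introduced in \cite{ADT}, using the linear programming approach of \cite{BDT}, and scenario uncertainty was added in \cite{DLT}. Later work on stopping MFGs, such as \cite{FP,CDD}, treats existence, characterization and comparative statics of equilibria. In energy system modeling, the cost of limited foresight has been measured by simulation \cite{KS10,HSSM}. We know of no earlier universal bound on the value of information in these games. The link between competitive equilibrium and cost minimization which we use goes back to Lucas and Prescott \cite{LP}.

Prophet inequalities for a single stopping problem originate with Krengel and Sucheston \cite{KrS}. Hill and Kertz \cite{HK} treat bounded dependent sequences through martingale maximal inequalities, an idea that we borrow. The closest results to our entry theorem come from online algorithms. For one project with constant output, the entry problem is the ski rental problem, whose optimal constant $e/(e-1)$ is due to Karlin, Manasse, McGeoch and Owicki \cite{KMMO}. The same constant was obtained for passes and reservations of fixed duration in \cite{KKR,WLL}; see also \cite{Azar} for online capital investment. Our theorem allows a limited population of projects whose ranking changes randomly, together with an arbitrary merit order. Matching present orders with the units of an unknown optimal plan is in the spirit of the cost accounting of \cite{LPRS}.

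The constant $4/3$ is familiar from two-stage problems, see for instance \cite{FNS}. The point of our exit theorem is that it persists for any number of stages and any fleet. Our Examples \ref{ex:entry} and \ref{ex:log} adapt the standard lower bounds for ski rental and online set cover \cite{KMMO,AAABN}. The passage from all priors to all scenarios is a form of the minimax principle of \cite{Yao}.

The paper is organized as follows. Section \ref{sec:theory} defines the game and proves the upper bounds. Section \ref{sec:appl} applies them to the electricity market of \cite{DLT}. Section \ref{sec:ex} presents the markets which give the lower bounds. Two technical results are proved in the Appendix.

\paragraph{Notation.} We write $a\vee b$ and $a\wedge b$ for the maximum and the minimum, and $a^+=a\vee0$. For a random variable $V$ on a finite probability space, a $\sigma$-algebra $\G$ and $\theta\in(0,1)$, the conditional quantile is
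$$q_\theta(V|\G):=\min\{x:\P(V\le x|\G)\ge\theta\}.$$
With $q=q_\theta(V|\G)$, we have $\P(V\le q|\G)\ge\theta$ and $\P(V\ge q|\G)\ge1-\theta$. For any $\G$-measurable random function $g$,
\begin{equation}\label{eq:quantile}
\int_0^1g(q_\theta(V|\G))\,d\theta=\E[g(V)|\G].
\end{equation}
By Doob's inequality we mean the bound $\P(\max_s\P(A|\G_s)\ge c)\le\P(A)/c$, valid for any event $A$, filtration $(\G_s)$ and $c>0$.

\section{Prophet inequalities for optimal stopping MFGs with common noise}\label{sec:theory}

We first describe the game and identify its equilibria with the cheapest non-anticipative plans. We then treat exit and entry separately, before putting the two populations together.

\subsection{Probabilistic set-up}

The dates are $I=\{0,\dots,T-1\}$, and sums over $t$ run over $I$. All amounts of money are discounted to date $0$.

\paragraph{Common noise.} Let $\Omega$ be a finite set of scenarios and $\P$ a probability which charges each of them. Public information is a filtration $(\G_t)_{t\in I}$ on $\Omega$, with $\G_0$ trivial. The carbon cost $z_t\ge0$ per unit of conventional output and the net demand $D_t\in\mathbb R$ are adapted. No Markov property is required. A hidden regime is included by letting $\Omega$ consist of pairs formed by a regime and an observed trajectory.

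\paragraph{Populations.} The representative conventional producer and the representative renewable project have their own probability spaces, independent of $\Omega$, with filtrations $(\F^C_t)$ and $(\F^R_t)$. The total capacities are $I_C\ge0$ and $I_R\ge0$. We denote by $\av{\cdot}$ the expectation over the individual space, multiplied by the capacity of the population concerned. Thus $\av{\cdot}$ is an aggregate which still depends on the scenario, while $\E$ averages over scenarios only. The following assumption is always in force.

\begin{assumption}\label{ass:standing}\leavevmode
\begin{enumerate}[(1)]
\item A conventional plant present at date $t$ pays a fixed cost $\kappa_t\ge0$, and a cost $v_t(u)$ for running at rate $u\in[0,1]$. Both are bounded and $\F^C_t$-measurable. The function $v_t$ is continuous, convex and nondecreasing, with $v_t(0)=0$.
\item A renewable project has an $(\F_t^R)$-adapted capacity factor $R_t\in[0,1]$. Entering at date $t$ costs $\sum_{s\ge t}k_s$, where the $k_s\ge0$ are deterministic.
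\item A residual demand $b$ is met by baseline supply, or left unserved, at the price $\pi_t(b)$. The function $\pi_t$ is deterministic, continuous, nondecreasing and zero on $(-\infty,0]$. We set $\Phi_t(b):=\int_0^b\pi_t(h)\,dh$.
\end{enumerate}
\end{assumption}

\paragraph{Plans.} A \emph{conventional strategy} is a pair $(\alpha,u)$ adapted to $(\G_t\otimes\F^C_t)$, with $\alpha$ nonincreasing and $0\le u_t\le\alpha_t\le1$. Here $\alpha_t$ is the probability that the plant has not exited by date $t$, and $u_t/\alpha_t$ is its utilization rate. An \emph{entry strategy} is a nondecreasing $[0,1]$-valued process $\gamma$ adapted to $(\G_t\otimes\F^R_t)$, which gives the probability of having entered. Stopping times may therefore be randomized. A \emph{plan} is a triple $\sigma=(\alpha,u,\gamma)$. Its conventional output, renewable output and renewable capacity are
$$X_t:=\av{u_t},\qquad Y_t:=\av{R_t\gamma_t},\qquad N_t:=\av{\gamma_t}.$$
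Let $\tilde v_t(\alpha,u):=\alpha v_t(u/\alpha)$, with $\tilde v_t(0,0)=0$. This function is continuous, jointly convex, nonincreasing in $\alpha$ and nondecreasing in $u$. The operating cost, the investment cost and the \emph{system cost} are
\begin{gather*}
O:=\sum_t\av{\kappa_t\alpha_t+\tilde v_t(\alpha_t,u_t)},\qquad J:=\sum_tk_tN_t,\\
C(\sigma):=O+J+\sum_t\big[z_tX_t+\Phi_t(D_t-X_t-Y_t)\big].
\end{gather*}

\subsection{Equilibria and perfect foresight}

\begin{definition}[\textit{MFG Nash equilibrium}]
A plan is an equilibrium if, with the price $P_t:=\pi_t(D_t-X_t-Y_t)$ held fixed, $(\alpha,u)$ maximizes $\E[\sum_t(P_t-z_t)X_t-O]$ over conventional strategies and $\gamma$ maximizes $\E[\sum_tP_tY_t-J]$ over entry strategies.
\end{definition}

\begin{proposition}\label{prop:welfare}
A plan is an equilibrium if and only if it minimizes $\E[C(\sigma)]$. Such a plan exists.
\end{proposition}

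\begin{proof}
Write $\E[C]=F_1+F_2$, where $F_2=\E\sum_t\Phi_t(D_t-X_t-Y_t)$. Both terms are convex. The derivative of $F_2$ at $\sigma$ in the direction $\sigma'-\sigma$ is $-\E\sum_tP_t(X'_t+Y'_t-X_t-Y_t)$. Hence $\sigma$ minimizes $F_1+F_2$ if and only if it minimizes $\sigma'\mapsto F_1(\sigma')-\E\sum_tP_t(X'_t+Y'_t)$. This last problem splits into the two individual problems. Finally, the plans form a closed, bounded and convex subset of an $L^2$ space, on which the cost is convex and continuous. The minimum is attained by weak compactness.
\end{proof}

All equilibria thus have the same expected cost, which we denote by $\Ceq$. \emph{Perfect foresight} means that every $\G_t$ is replaced by the $\sigma$-algebra of all subsets of $\Omega$. The scenario is then known from the start, while individual shocks are still revealed over time. Proposition \ref{prop:welfare} applies to each scenario separately. We fix a perfect foresight equilibrium and mark its quantities with a star. In particular $C^*(\omega)$ is the least possible cost in scenario $\omega$, and
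$$\Cpf:=\E[C^*]\le\Ceq.$$
We look for inequalities in the opposite direction.

\subsection{The exit game}

When exit is irreversible, some restriction on demand is needed (see Example \ref{ex:exit}). We use the following one. It holds for deterministic demand, with $z^0=0$ and $D^0=D$.

\begin{assumption}\label{ass:demand}
There are deterministic sequences $z^0$ and $D^0$, with $0\le z_t^0\le z_t$ and $D^0_t\le D_t$, such that in every scenario
$$\pi_t(b+D_t-D_t^0)-\pi_t(b)\le z_t-z_t^0,\qquad b\in\mathbb R,\quad t\in I.$$
\end{assumption}

For $\lambda\ge1$ and an event $A\subset\Omega$, define the $\G_t$-measurable variable
$$\psi^\lambda_t(A):=\min\{1,\ \lambda\P(A),\ \lambda\P(A|\G_t)\}.$$
The first lemma builds a fleet whose exit decisions use no public information.

\begin{lemma}\label{lem:fleet}
For every $\lambda\ge1$ there is a conventional strategy with $O\le\lambda\E[O^*]$ and
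\begin{equation}\label{eq:output}
X_t=\int_0^\infty\psi_t^\lambda(X_t^*>x)\,dx,\qquad t\in I.
\end{equation}
\end{lemma}

\begin{proof}
Set $\alpha_t:=1\wedge\lambda\E[\alpha_t^*]$. This process is nonincreasing and $(\F^C_t)$-adapted, and its fixed cost is at most $\lambda$ times the expected fixed cost of $\alpha^*$.

Fix $t$. Choose $\xi:\Omega\to[0,\lambda]$ with $\E[\xi]=1$, equal to $\lambda$ when $X_t^*$ is above some threshold and to $0$ when it is below. Put $\bar\alpha:=\E[\xi\alpha_t^*]$ and $\bar u:=\E[\xi u^*_t]$. Then $\bar u\le\bar\alpha\le\alpha_t$ and
$$\av{\bar u}=\E[\xi X_t^*]=\int_0^\infty\big(1\wedge\lambda\P(X_t^*>x)\big)\,dx.$$
This is at least the right-hand side of \eqref{eq:output}. We therefore obtain \eqref{eq:output} by taking for $u_t$ the product of $\bar u$ and a $\G_t$-measurable factor in $[0,1]$. By monotonicity and convexity,
$$\tilde v_t(\alpha_t,u_t)\le\tilde v_t(\bar\alpha,\bar u)\le\E[\xi\,\tilde v_t(\alpha_t^*,u_t^*)]\le\lambda\E[\tilde v_t(\alpha_t^*,u_t^*)].\qedhere$$
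\end{proof}

The second lemma controls the demand which this fleet leaves to baseline supply. It is the source of the constant $4/3$, and is proved in Appendix \ref{app:binary}.

\begin{lemma}\label{lem:binary}
Let $\mu\ge1$ and $\lambda=4\mu/3$. For all events $A,B$ and all $t\in I$,
$$\E\big[(\psi_t^\mu(A)-\psi_t^\lambda(B))^+\big]\le\lambda\,\P(A\setminus B).$$
\end{lemma}

\begin{theorem}[\textit{Prophet inequality for exit}]\label{thm:exit}
Suppose that $I_R=0$ and that Assumption \ref{ass:demand} holds. Then
$$\Ceq\le\frac43\,\Cpf.$$
The constant is the best possible.
\end{theorem}

\begin{proof}
Take the strategy of Lemma \ref{lem:fleet} with $\lambda=4/3$. Fix $t$ and consider the $\G_t$-measurable convex function $f(y):=z_ty+\Phi_t(D_t-y)$. By Proposition \ref{prop:welfare}, it suffices to prove $\E[f(X_t)]\le\lambda\E[f(X_t^*)]$.

Put $p(x):=\pi_t(D^0_t-x)$ and $r(x):=z_t-\pi_t(D_t-x)+p(x)$. The function $p\ge0$ is deterministic. The function $r$ is $\G_t$-measurable, and $r\ge0$ by Assumption \ref{ass:demand}. Since $f'=r-p$, we have for $y\ge0$
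\begin{equation}\label{eq:layers}
f(y)=\Phi_t(D_t)-\Phi_t(D_t^0)+\int_0^\infty\big[r(x)\one_{y>x}+p(x)\one_{y\le x}\big]dx.
\end{equation}
In each scenario, $c(x):=\psi^\lambda_t(X_t^*>x)$ is the survival function of a probability on $\mathbb R_+$ with mean $X_t$. Jensen's inequality gives
$$f(X_t)\le\Phi_t(D_t)-\Phi_t(D_t^0)+\int_0^\inf\limits{}\!\!\!\!\!\!\phantom{.}$$
\vspace{-2.6em}
$$\hspace{17em}\phantom{.}^{\infty}\big[r(x)c(x)+p(x)(1-c(x))\big]dx.$$
Since $c(x)\le\lambda\P(X_t^*>x|\G_t)$, we have $\E[r(x)c(x)]\le\lambda\E[r(x)\one_{X_t^*>x}]$. Lemma \ref{lem:binary}, with $\mu=1$ and $A=\Omega$, gives $\E[1-c(x)]\le\lambda\P(X_t^*\le x)$. We conclude by using \eqref{eq:layers} at $y=X^*_t$ and the inequality $\Phi_t(D_t)\ge\Phi_t(D_t^0)$. Sharpness is shown in Example \ref{ex:exit}.
\end{proof}

\subsection{The entry game}

We call \emph{upper set} an interval of the form $(x,\infty)$ or $[x,\infty)$.

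\begin{assumption}\label{ass:mono}
The process $R$ is an $(\F_t^R)$-Markov chain. Its transition kernels $(M_t)_{t\ge1}$ are stochastically monotone: for every upper set $U$, the function $x\mapsto M_t(x,U)$ is nondecreasing on the set of values of $R_{t-1}$.
\end{assumption}

Given a $(\G_t)$-adapted sequence of orders $a_t\ge0$, the \emph{greedy strategy} builds at date $t$ a capacity $a_t$, chosen among the waiting projects with the highest values of $R_t$. It randomizes at the threshold, and builds all waiting projects if their capacity is less than $a_t$. This is an entry strategy, and $N_t\le\sum_{s\le t}a_s$.

To compare it with perfect foresight, we view the entries of the starred plan as customers in a queue, and the orders as service. The \emph{backlog} $Q$ is defined by $Q_{-1}=N^*_{-1}=0$ and
\begin{equation}\label{eq:queue}
V_t:=Q_{t-1}+N_t^*-N_{t-1}^*,\qquad Q_t:=(V_t-a_t)^+.
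\end{equation}
Unused service is lost, because a project built too early may be of no use later. The backlog depends on the whole scenario and is in general not adapted.

\begin{lemma}\label{lem:backlog}
Under Assumption \ref{ass:mono}, the greedy strategy satisfies, in every scenario, at every date and for every upper set $U$,
$$\av{(\gamma_t^*-\gamma_t)\one_{R_t\in U}}\le Q_t.$$
In particular, $Y_t^*-Y_t\le Q_t$.
\end{lemma}

\begin{proof}
Fix the scenario, set $\gamma_{-1}=\gamma^*_{-1}=0$, and argue by induction on $t$. For $t\ge1$, the Markov property gives
$$\av{(\gamma_{t-1}^*-\gamma_{t-1})\one_{R_t\in U}}=\int_0^1\av{(\gamma_{t-1}^*-\gamma_{t-1})\one_{M_t(R_{t-1},U)>s}}ds\le Q_{t-1},$$
because $\{M_t(R_{t-1},U)>s\}$ is the event that $R_{t-1}$ belongs to some upper set. The resulting inequality is trivial for $t=0$.

At date $t$, the starred plan adds at most $N_t^*-N_{t-1}^*$ to the capacity installed in $U$. For the greedy strategy there are two cases. If it adds $a_t$ to the capacity in $U$, the difference is at most $V_t-a_t$. Otherwise it builds every project in $U$, and the difference is at most $0$. This proves the first claim. The second follows by taking $U=(x,\infty)$ and integrating over $x\in[0,1]$.
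\end{proof}

\begin{proposition}[\textit{Keeping pace with perfect foresight}]\label{prop:track}
Let Assumption \ref{ass:mono} hold. For each $\theta\in(0,1)$ there is an entry strategy such that, for all $t\in I$,
$$\P(Y_t\ge Y_t^*\,|\,\G_t)\ge\theta\qquad\text{and}\qquad\E[N_t]\le\frac{\E[N_t^*]}{1-\theta}.$$
\end{proposition}

\begin{proof}
Define the orders recursively, together with \eqref{eq:queue}, by $a_t:=q_\theta(V_t|\G_t)$, and use the greedy strategy. Then $\P(Q_t=0|\G_t)\ge\theta$, and the first inequality follows from Lemma \ref{lem:backlog}.

The service actually used at date $t$ is $a_t\wedge V_t=V_t-Q_t$. Since $a_t$ is $\G_t$-measurable and $\P(V_t\ge a_t|\G_t)\ge1-\theta$, we have $\E[a_t\wedge V_t]\ge(1-\theta)\E[a_t]$. On the other hand, the sum $\sum_{s\le t}(V_s-Q_s)$ telescopes to $N_t^*-Q_t\le N_t^*$. Therefore
$$(1-\theta)\E[N_t]\le(1-\theta)\sum_{s\le t}\E[a_s]\le\E[N_t^*].\qedhere$$
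\end{proof}

\begin{corollary}\label{cor:track}
Let Assumption \ref{ass:mono} hold. For each $t$, let $g_t:\mathbb R_+\to\mathbb R_+$ be a $\G_t$-measurable nonincreasing function. Then
$$\inf_\gamma\E\Big[J+\sum_tg_t(Y_t)\Big]\le\frac e{e-1}\,\E\Big[J^*+\sum_tg_t(Y_t^*)\Big].$$
\end{corollary}

\begin{proof}
Denote the infimum by $\ell$. The strategy of Proposition \ref{prop:track} satisfies $Y_t\ge q_\theta(Y_t^*|\G_t)$, because $Y_t$ is $\G_t$-measurable. Since the $k_t$ are deterministic and nonnegative, we get for every $\theta\in(0,1)$
$$\ell\le\frac{\E[J^*]}{1-\theta}+\sum_t\E\big[g_t(q_\theta(Y_t^*|\G_t))\big].$$
Integrate over $\theta\in(0,1-1/e)$. The integral of $1/(1-\theta)$ equals $1$. By \eqref{eq:quantile} and $g_t\ge0$, the integral of the last term is at most $\sum_t\E[g_t(Y_t^*)]$.
\end{proof}

\begin{theorem}[\textit{Prophet inequality for entry}]\label{thm:entry}
Suppose that $\kappa_t=0$ for all $t$ and that Assumption \ref{ass:mono} holds. Then, for arbitrary adapted carbon cost and demand,
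$$\Ceq\le\frac e{e-1}\,\Cpf.$$
The constant is the best possible.
\end{theorem}

\begin{proof}
Without fixed costs we may take $\alpha=1$, whatever the information. Let
$$g_t(y):=\inf_u\big\{\av{v_t(u)}+z_t\av{u}+\Phi_t(D_t-y-\av{u})\big\},$$
where $u$ ranges over the $\F_t^C$-measurable variables with values in $[0,1]$. This function is nonnegative, nonincreasing and $\G_t$-measurable. By Proposition \ref{prop:welfare}, $\Ceq=\inf_\gamma\E[J+\sum_tg_t(Y_t)]$, while $C^*\ge J^*+\sum_tg_t(Y_t^*)$. Corollary \ref{cor:track} gives the bound. Sharpness is shown in Example \ref{ex:entry}.
\end{proof}

\begin{remark}\label{rem:classes}
Suppose that the projects are divided into $d$ classes known at date $0$, such as wind and solar, and that Assumption \ref{ass:mono} holds within each class. Apply Proposition \ref{prop:track} to each class at the level $1-(1-\theta)/d$. By the union bound, its conclusion holds for the whole population with $d/(1-\theta)$ in place of $1/(1-\theta)$. We then integrate over $\theta\in(0,1-e^{-1/d})$. Thus Corollary \ref{cor:track}, and every bound derived from it, holds with $1/(1-e^{-1/d})$ in place of $e/(e-1)$.
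\end{remark}

\subsection{Extension to two populations}

When both populations have irreversible decisions, the uncertain entry of renewables makes the demand faced by conventional plants uncertain, and the two losses compound. We say that projects have \emph{fixed site quality} if $R_t=r_t\zeta$, where $r_t\in[0,1]$ is deterministic and $\zeta\in[0,1]$ is $\F_0^R$-measurable.

\begin{theorem}[\textit{Prophet inequality for entry and exit}]\label{thm:both}\leavevmode
\begin{enumerate}[(1)]
\item If demand is deterministic and projects have fixed site quality, then
$$\Ceq\le\frac{4/3}{1-e^{-4/3}}\,\Cpf\le1.82\,\Cpf.$$
\item Under Assumptions \ref{ass:demand} and \ref{ass:mono},
$$\Ceq\le\Big(1+\frac e{e-1}\Big)\Cpf\le2.59\,\Cpf.$$
\item Under Assumption \ref{ass:demand} alone, $\Ceq\le\big(3+2\ln(2|\Omega|)\big)\,\Cpf$.
\end{enumerate}
The constants in (1) and (2) cannot be replaced by $1.66$. In (3), the ratio can be arbitrarily close to $1+\frac12\log_2|\Omega|$, or larger, whenever $|\Omega|$ is a power of two.
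\end{theorem}

For (2) and (3) we keep the conventional fleet of the reference scenario $(z^0,D^0)$. We fix an equilibrium of this deterministic market and mark its quantities with a superscript $0$. Costs are nondecreasing in the carbon cost and in the demand, so
\begin{equation}\label{eq:ref}
O^0+J^0\le C^*(\omega),\qquad\omega\in\Omega.
\end{equation}

\begin{lemma}\label{lem:frozen}
Let Assumption \ref{ass:demand} hold, and define the $\G_t$-measurable convex nonincreasing functions
$$g_t(y):=\min_{0\le x\le X_t^0}\{z_tx+\Phi_t(D_t-y-x)\}.$$
Then every entry strategy satisfies
\begin{equation}\label{eq:frozen1}
\Ceq\le O^0+\E\Big[J+\sum_tg_t(Y_t)\Big],
\end{equation}
and in every scenario
\begin{equation}\label{eq:frozen2}
J^*+\sum_tg_t(Y_t^0\vee Y_t^*)\le C^*.
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:frozen1}, keep $\alpha^0$ and scale $u_t^0$ down so that the output is the smallest minimizer in the definition of $g_t(Y_t)$. Then apply Proposition \ref{prop:welfare}.

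For \eqref{eq:frozen2}, fix a scenario and put $\delta_t:=(X_t^*-X_t^0)^+$. We first show that
\begin{equation}\label{eq:margin}
\sum_t(P_t^0-z_t^0)\delta_t\le O^*.
\end{equation}
Consider the following deviation in the reference market. Take $\alpha'=\alpha^0\vee\alpha^*$. Take $u_t'=u_t^0\vee u_t^*$ at the dates where $P_t^0\ge z_t^0$, and $u_t'=u_t^0$ at the other dates. Since $\tilde v_t$ is nonnegative and nonincreasing in $\alpha$, we have $O'\le O^0+O^*$. At the dates of the first kind, $X_t'\ge X_t^0+\delta_t$. The deviation is not profitable at the price $P^0$, which gives \eqref{eq:margin}.

Now use $x=X_t^*-\delta_t$ in the definition of $g_t(Y_t^0\vee Y_t^*)$, and let $b:=D_t-(Y_t^0\vee Y_t^*)-x$. We have $b-\delta_t\le D_t-X_t^*-Y_t^*$. If $\delta_t>0$, then $x=X_t^0$, so that $\pi_t(b)\le P_t^0+z_t-z_t^0$ by Assumption \ref{ass:demand}. Convexity gives $\Phi_t(b)\le\Phi_t(b-\delta_t)+\delta_t\pi_t(b)$. Hence
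$$g_t(Y_t^0\vee Y_t^*)\le z_tX_t^*+\Phi_t(D_t-X_t^*-Y_t^*)+(P_t^0-z_t^0)\delta_t.$$
Summing over $t$ and using \eqref{eq:margin} proves \eqref{eq:frozen2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:both}]
\textit{Step 1. Entry in case (1).} Let $\mu:=1/(1-e^{-4/3})$ and $\lambda:=4\mu/3$. For $n\in[0,I_R]$, select a capacity $n$ among the sites with the highest $\zeta$, randomizing at the threshold. These selections increase with $n$. Their output at date $t$ is $r_t\Lambda(n)$ for a nondecreasing function $\Lambda$, and no selection of capacity $n$ produces more. For $\theta\in(0,1)$, let $\gamma^\theta$ select in this way the capacity
$$N_t^\theta:=\max_{s\le t}q_\theta(N_t^*|\G_s).$$
This process is adapted and nondecreasing, so $\gamma^\theta$ is an entry strategy. If $N_t^\theta>n$, then $\P(N_t^*>n|\G_s)>1-\theta$ for some $s$. Doob's inequality, integrated over $n$, gives $\E[N_t^\theta]\le\E[N_t^*]/(1-\theta)$. The mixture $\gamma:=\mu\int_0^{1/\mu}\gamma^\theta d\theta$ is a finite convex combination of entry strategies, and it satisfies
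\begin{equation}\label{eq:invest}
\E[J]\le\mu\ln\Big(\frac1{1-1/\mu}\Big)\E[J^*]=\lambda\E[J^*].
\end{equation}

\textit{Step 2. Residual demand.} Put $W_t:=D_t-Y_t$, and define $W_t^\theta$ and $W_t^*$ likewise. Suppose that $W_t^\theta>x$ in some scenario. Let $s\in\{0,t\}$, and let $q$ be the value of $q_\theta(N_t^*|\G_s)$ in that scenario. Since demand is deterministic, $W_t^*\ge D_t-r_t\Lambda(q)>x$ on the whole event $\{N_t^*\le q\}$. Hence $\theta\le\P(W_t^*>x|\G_s)$ in the scenario considered. It follows that
$$\mu\int_0^{1/\mu}\one_{W_t^\theta>x}\,d\theta\le\psi_t^\mu(W_t^*>x).$$
By convexity, for every $h\ge0$,
\begin{equation}\label{eq:residual}
(W_t-h)^+\le\mu\int_0^{1/\mu}(W_t^\theta-h)^+d\theta\le\int_0^\infty\psi_t^\mu(W_t^*>x+h)\,dx.
\end{equation}

\textit{Step 3. Exit in case (1).} Use the conventional strategy of Lemma \ref{lem:fleet}. Then $O\le\lambda\E[O^*]$. Moreover $X_t\le\lambda\E[X_t^*|\G_t]$, so that $\E[z_tX_t]\le\lambda\E[z_tX_t^*]$. By \eqref{eq:output}, \eqref{eq:residual} and Lemma \ref{lem:binary},
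\begin{align*}
\E[(W_t-X_t-h)^+]&\le\int_0^\infty\E\Big[\big(\psi_t^\mu(W_t^*>x+h)-\psi_t^\lambda(X_t^*>x)\big)^+\Big]dx\\
&\le\lambda\int_0^\infty\P(X_t^*\le x<W_t^*-h)\,dx=\lambda\E[(W_t^*-X_t^*-h)^+].
\end{align*}
Since $\Phi_t(b)=\int_0^\infty(b-h)^+d\pi_t(h)$, we obtain $\E[\Phi_t(W_t-X_t)]\le\lambda\E[\Phi_t(W_t^*-X_t^*)]$. Together with \eqref{eq:invest}, this shows that the expected cost of our plan is at most $\lambda\Cpf$. Proposition \ref{prop:welfare} gives (1).

\textit{Step 4. Case (2).} For any entry strategy $\gamma$, the strategy $\gamma^0\vee\gamma$ costs at most $J^0+J$ and produces at least $Y_t^0\vee Y_t$. By \eqref{eq:frozen1},
$$\Ceq\le O^0+J^0+\inf_\gamma\E\Big[J+\sum_tg_t(Y_t^0\vee Y_t)\Big].$$
Apply Corollary \ref{cor:track} to the functions $g_t(Y_t^0\vee\cdot)$, and then \eqref{eq:frozen2}. This gives
$$\Ceq\le O^0+J^0+\frac e{e-1}\,\Cpf,$$
and (2) follows from \eqref{eq:ref}.

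Case (3) is proved in Appendix \ref{app:log}. The lower bounds are Examples \ref{ex:both} and \ref{ex:log}.
\end{proof}

\subsection{Scenario uncertainty without a given prior}

None of our assumptions involves the values of $\P$, and neither does $C^*(\omega)$. The theorems above therefore hold for all priors at once. This yields a guarantee in each scenario.

\begin{corollary}\label{cor:prior}
Suppose that the hypotheses of Theorem \ref{thm:exit}, of Theorem \ref{thm:entry} or of one part of Theorem \ref{thm:both} hold, and let $\lambda$ be the corresponding constant. For every $\varepsilon>0$, there are a prior charging every scenario and an equilibrium $\sigma$ under this prior such that
$$C(\sigma)(\omega)\le\lambda\,C^*(\omega)+\varepsilon\qquad\text{for all }\omega\in\Omega.$$
\end{corollary}

\begin{proof}
Put $\Delta_\omega(\sigma):=C(\sigma)(\omega)-\lambda C^*(\omega)$, and choose $\eta>0$ with $\eta\ln|\Omega|\le\varepsilon$. As in Proposition \ref{prop:welfare}, some plan $\sigma$ minimizes the convex functional $\Sigma:=\sum_\omega\exp(\Delta_\omega/\eta)$. Define the prior $p_\omega:=\exp(\Delta_\omega(\sigma)/\eta)/\Sigma(\sigma)$.

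If another plan had a smaller expected cost under $p$, then by convexity of each $\Delta_\omega$, a small step towards it would decrease $\Sigma$. Hence $\sigma$ is an equilibrium under $p$, and the prophet inequality gives $\sum_\omega p_\omega\Delta_\omega(\sigma)\le0$. Finally,
$$\max_\omega\Delta_\omega(\sigma)\le\eta\ln\Sigma(\sigma)=\sum_\omega p_\omega\Delta_\omega(\sigma)-\eta\sum_\omega p_\omega\ln p_\omega\le\eta\ln|\Omega|.\qedhere$$
\end{proof}

\section{Application to energy transition under scenario uncertainty}\label{sec:appl}

\subsection{Model description}

We check that the electricity market of \cite[Section 3]{DLT} fits our framework. In that market the carbon price $Z$ takes finitely many values, and its law depends on a hidden regime. Conventional plants have emission intensity $\tilde\beta$ and marginal cost $B+c(u)$ before carbon, where $B\ge0$ is an individual Markov chain and $c\ge0$ is increasing. Baseline supply is a continuous increasing function $S^b$ of the price, which is capped at $p_{\max}$. Demand is an affine nondecreasing function of $Z$, whose coefficients depend on the date and on the load block.

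\paragraph{Dates and prices.} We split each quarter into two dates, peak and off-peak, with the same information and the same individual states. Let $w_t$ be the discounted duration of date $t$. We take
$$z_t=w_t\tilde\beta Z_t,\qquad v_t(u)=w_t\int_0^u(B_t+c(y))\,dy,\qquad \pi_t(b)=w_t\big(\inf\{p\ge0:S^b(p)\ge b\}\wedge p_{\max}\big),$$
and we let $D_t$ be the demand net of the output of existing renewable plants. The relation $P_t=\pi_t(D_t-X_t-Y_t)$ is then the merit order rule. Unserved demand is valued at the price cap. Carbon payments count as costs, in line with the role of $Z$ as a proxy for transition costs.

\paragraph{Entry and exit costs.} The discounted scrap value of a conventional plant is nonincreasing in time. We add its decrease over a quarter to the fixed operating cost, and charge the total on the first date of the quarter. The discounted cost of entry, including later operating costs and net of the terminal value, is also nonincreasing, and it vanishes at the horizon. We let $k_t$ be its decrease over the quarter on the second date, and zero on the first. With these conventions nobody gains by stopping in the middle of a quarter.

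By the probabilistic representation theorem of \cite{DLT}, all admissible occupation measures are generated by randomized stopping times. Every linear programming equilibrium of \cite{DLT} is therefore an equilibrium in our sense.

\subsection{Results}

\begin{corollary}\label{cor:appl}
In the market above, suppose that $S^b$ is differentiable with $(S^b)'\ge c_b>0$, and that the slope of demand with respect to $Z$ never exceeds $c_b\tilde\beta$. The following bounds hold for any horizon, any finite family of regimes, any prior and any cost chain $B$.
\begin{enumerate}[(1)]
\item If there are no new renewable projects, then $\Ceq\le\frac43\Cpf$.
\item If capacity factors follow a stochastically monotone chain, for instance a Jacobi diffusion observed every quarter, then $\Ceq\le2.59\,\Cpf$.
\item If they follow the nearest-neighbor grid chain which approximates this diffusion in \cite{DLT}, then $\Ceq\le3.55\,\Cpf$.
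\end{enumerate}
\end{corollary}

\begin{proof}
Let $(z^0,D^0)$ correspond to the lowest value of $Z$. The function $\pi_t$ is Lipschitz with constant $w_t/c_b$, so Assumption \ref{ass:demand} holds. Claims (1) and (2) follow from Theorems \ref{thm:exit} and \ref{thm:both}.

The grid chain moves by exactly one step every quarter. Two copies started at grid indices of the same parity therefore cannot cross without meeting, and the chain is stochastically monotone within each of the two parity classes. Remark \ref{rem:classes} with $d=2$ gives the constant $1+1/(1-e^{-1/2})<3.55$.
\end{proof}

The UK calibration of \cite{DLT} satisfies the slope condition. There $c_b=12.1/150$ and $\tilde\beta=0.429$, so that $c_b\tilde\beta>0.034$. The largest slope of demand, reached at the winter peak, is below $0.015\times1.10\times1.16<0.020$.

\section{Illustration: extremal markets}\label{sec:ex}

In the examples, the baseline cost has the form $\Phi_t(b)=p_tb^+$, and we call $p_t$ the baseline price. It is the uniform limit of the costs obtained from $\pi_t(b)=p_t(1\wedge(b^+/\varepsilon))$ as $\varepsilon\to0$. The costs below are therefore limits of costs in markets which satisfy Assumption \ref{ass:standing}. Costs which are not specified are zero.

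\begin{example}[Exit]\label{ex:exit}
Let $T=2$, $I_C=1$, $I_R=0$, $D=(0,1)$, $\kappa_0=1/2$ and $p_1=1$. The carbon cost $z_1$ is $0$ or $1$ with equal probabilities. Keeping a fraction $\alpha$ of the plants costs $\alpha/2+(1-\alpha)/2+1/2=1$, whatever $\alpha$. Under perfect foresight the cost is $1/2$ or $1$. The ratio is $4/3$.

Now take instead $z=0$, $\kappa_0=1$ and $p_1=1/\delta$. Let $D_1=1$ with probability $\delta\in(0,1)$, and $D_1=0$ otherwise. Then $\Ceq=1$ and $\Cpf=\delta$. Without Assumption \ref{ass:demand}, the ratio is thus unbounded even with two scenarios.
\end{example}

\begin{example}[Entry]\label{ex:entry}
Let $T\ge2$, $I_C=I_R=1$ and $R_t=D_t=p_t=1$, and let entry cost $1$ at every date. A carbon policy is in force at date $0$. It survives each further date with probability $1-1/T$, and is otherwise repealed for good. While it is in force, $z_t=1/T$ for $t<T-1$ and $z_{T-1}=1$. After repeal, $z_t=0$.

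By backward induction, the optimal remaining cost of a unit not yet replaced equals $1$ as long as the policy is in force. Hence $\Ceq=1$. The total $L:=\sum_tz_t$ has mean $1$. It exceeds $1$ only if the policy survives to the end, in which case $L=2-1/T$. Therefore
$$\Cpf=\E[L\wedge1]=1-(1-1/T)^T,$$
and the ratio tends to $e/(e-1)$ as $T\to\infty$. Note also that $L\wedge1$ converges in law to $\mathcal E\wedge1$, where $\mathcal E$ is a standard exponential variable.
\end{example}

\begin{example}[Entry and exit]\label{ex:both}
Add two dates before the market of Example \ref{ex:entry}, on which entry also costs $1$. On the first, demand is zero. On the second, demand is $1$, the baseline price is $1/3$, and the carbon cost is $0$ or $1/3$ with equal probabilities. The original conventional plants have marginal cost $1/3$ on that date. Add one more unit of conventional capacity, which has no running cost but must pay $1/6$ on the first date to stay. On the third date, independently, the policy of Example \ref{ex:entry} starts with probability $2/3$. Otherwise the carbon cost is zero from then on.

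After the second date, a unit not yet replaced has an expected remaining cost of $2/3$. From the second date on, a unit of demand thus costs $2/3$ if it is served for free on that date, and $1$ otherwise. Keeping a fraction $\alpha$ of the additional plants costs $\alpha/6+1-\alpha/6$, so $\Ceq=1$.

Under perfect foresight and without entry, the first two dates cost $G=1/6$ or $G=1/3$, with equal probabilities. As $T\to\infty$,
$$\Cpf\to\E\Big[\frac13G+\frac23\big((G+\mathcal E)\wedge1\big)\Big]=\frac{11}{12}-\frac{e^{-5/6}+e^{-2/3}}3<0.601.$$
The ratio exceeds $1.66$ for large $T$. This market satisfies the hypotheses of Theorem \ref{thm:both}(1) and (2). In the worst case, entry and exit together are thus strictly more costly than either alone.
\end{example}

\begin{example}[Capacity factors without monotonicity]\label{ex:log}
Let $\Omega=\{0,1\}^m$ with the uniform law. There is one unit of projects of each type in $\{0,1\}^m$, and entry always costs $1$. The dates are the binary words $w$ of length $0,\dots,m$, listed by increasing length. At a date of length $\ell$, the first $\ell$ digits of $\omega$ are known. Let $I_C=D_w=p_w=1$. Set $R_w=1$ if the type begins with $w$, and $z_w=1$ if $\omega$ begins with $w$. Both are zero otherwise.

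Building the type $\omega$ at the start shows that $\Cpf\le1$. Now consider any plan. At the date $\omega_1\dots\omega_\ell$, let $n_\ell$ be the installed capacity of the types beginning with this word. The carbon and baseline cost on that date is at least $(1-n_\ell)^+$. For $\ell<m$, half of $n_\ell$ lies, in expectation, in the branch which $\omega$ does not follow at the next digit. These branches and the final leaf are disjoint. Therefore
$$\Ceq\ge\sum_{\ell<m}\E\Big[\frac{n_\ell}2+(1-n_\ell)^+\Big]+\E\big[n_m+(1-n_m)^+\big]\ge\frac m2+1.$$
\end{example}

\appendix
\section{Technical results}

\subsection{Proof of Lemma \ref{lem:binary}}\label{app:binary}

Replacing $B$ by $A\cap B$ can only increase the left-hand side, so we assume $B\subset A$. Put $a=\P(A)$, $b=\P(B)$, $\hat a=\P(A|\G_t)$ and $\hat b=\P(B|\G_t)$. We may assume $a>0$. The map $x\mapsto1\wedge x$ is nondecreasing and $1$-Lipschitz, so
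$$(\psi_t^\mu(A)-\psi_t^\lambda(B))^+\le\mu H,\qquad H:=\Big(a\wedge\hat a-\frac43(b\wedge\hat b)\Big)^+.$$
We claim that
\begin{equation}\label{eq:H}
H\le\hat a-\hat b+\frac{\hat b}a\Big(a-\frac43b\Big)^+.
\end{equation}
If $\hat b\le b$, then $H\le\hat a-\hat b$. If $\hat b>b$, then $H\le\hat a-\hat b+(a\wedge\hat b-\frac43b)^+$. Moreover $(a\wedge\hat b-c)^+\le(\hat b/a)(a-c)^+$ for every $c\ge0$, as one sees by treating $\hat b\le a$ and $\hat b>a$ separately. This proves \eqref{eq:H}.

With $s=b/a\in[0,1]$, taking expectations gives
$$\E[H]\le a\Big[1-s+s\Big(1-\frac43s\Big)^+\Big]\le\frac43\,a(1-s).$$
The last inequality holds because $\frac13(1-s)-s(1-\frac43s)=\frac13(1-2s)^2$. Since $a(1-s)=\P(A\setminus B)$, the proof is complete.\qed

\subsection{Proof of Theorem \ref{thm:both}(3)}\label{app:log}

We imitate the perfect foresight plans on the half of the remaining scenarios in which investment is lowest. Let $m_t:=q_{1/2}(J^*|\G_t)$. For $\omega\in\Omega$, define the $\G_t$-measurable weights
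$$w_t^\omega:=\frac{\P(\{\omega\}|\G_t)\,\one_{J^*(\omega)\le m_t}}{\P(J^*\le m_t|\G_t)}\le2\,\P(\{\omega\}|\G_t),\qquad\bar w_t^\omega:=\max_{s\le t}w_s^\omega.$$
The weights $w_t^\omega$ sum to one. The process
$$\gamma_t:=1\wedge\Big(\gamma_t^0+\sum_\omega\bar w_t^\omega\gamma_t^*(\omega)\Big)$$
is an entry strategy, and it dominates $\sum_\omega w_t^\omega(\gamma_t^0\vee\gamma_t^*(\omega))$. The functions $g_t$ of Lemma \ref{lem:frozen} are convex, nonincreasing and nonnegative, so
\begin{equation}\label{eq:logrent}
g_t(Y_t)\le2\,\E[g_t(Y_t^0\vee Y_t^*)|\G_t].
\end{equation}

It remains to bound $J\le J^0+\sum_\omega J^*(\omega)\bar w_{T-1}^\omega$. Put $p_\omega=\P(\{\omega\})$ and $h_\omega=2\P(J^*\ge J^*(\omega))\ge p_\omega$. If $w_s^\omega>0$, then $\P(J^*\ge J^*(\omega)|\G_s)\ge1/2$. Two applications of Doob's inequality give $\P(\bar w_{T-1}^\omega>2x)\le h_\omega\wedge(p_\omega/x)$ for $x>0$. Integrating over $x\in(0,1)$,
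$$\E[\bar w_{T-1}^\omega]\le2p_\omega\Big(1+\ln\frac{h_\omega}{p_\omega}\Big).$$
Markov's inequality gives $J^*(\omega)h_\omega\le2\E[J^*]$. If $\E[J^*]>0$, Jensen's inequality for the weights $J^*(\omega)p_\omega/\E[J^*]$ then yields
$$\sum_\omega J^*(\omega)p_\omega\ln\frac{h_\omega}{p_\omega}\le\E[J^*]\ln\frac{\sum_\omega J^*(\omega)h_\omega}{\E[J^*]}\le\E[J^*]\ln(2|\Omega|).$$
Hence $\E[J]\le J^0+2(1+\ln(2|\Omega|))\E[J^*]$, which is also true when $\E[J^*]=0$. Combining this with \eqref{eq:frozen1}, \eqref{eq:logrent} and \eqref{eq:frozen2}, we get
$$\Ceq\le O^0+J^0+2\big(1+\ln(2|\Omega|)\big)\Cpf.$$
We conclude by \eqref{eq:ref}.\qed

\noindent\textit{Typographical note.} The display following ``Jensen's inequality gives'' in the proof of Theorem \ref{thm:exit} is mistyped. It should read
$$f(X_t)\le\Phi_t(D_t)-\Phi_t(D_t^0)+\int_0^\infty\big[r(x)c(x)+p(x)(1-c(x))\big]dx.$$

\end{document}
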